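\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sign}{\operatorname{sign}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{A.}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Boolean Logic can follow continuous descent\\ without an error floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boolean Logic flips a weight only when its signal says that the flip lowers the loss. The known convergence bound has an error floor proportional to the number $d$ of weights, which is attributed to their discreteness. We show that neither discreteness nor the flipping rule forces a loss of this order. Consider a smooth non-convex loss whose pairwise couplings carry any fixed amount of Gaussian noise. Then every steadily descending curve in $[-1,1]^d$, from every initial vertex, is followed up to $o(d)$ by single flips that each lower the loss. As a consequence, from a random initialization such flips can come within $o(d)$ of the global minimum for mean-field networks of any depth with Boolean weights. For a Boolean layer with square loss and slightly noisy inputs they can reach the exact global minimizer. The results concern a suitably chosen order of flips. The proof is an error feedback scheme that stores its residual in other Boolean weights.
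\end{abstract}

\section{Introduction}
Binary neural networks suit small devices, because a weight takes one bit and a product takes one logic gate. Boolean Logic \citep{nguyen23,bold}, like the optimizer of \citet{bop}, aims to keep this advantage during training. It attacks the problem
\[
\min_{w\in\mathbf Q} g(w),\qquad \mathbf Q=\{\pm1\}^d,
\]
where $g$ is the training loss, without real-valued copies of the weights. Each weight accumulates a signal, and is flipped when the accumulator indicates that a flip would help. The problem is NP-hard already for quadratic $g$.

\citet{leconte} read this optimizer as error feedback \citep{ef}. He bounded its mean squared gradient by terms that can be made small, plus a floor proportional to $d$, which he presents as the price of discrete weights. Floors also appear in other analyses of quantized training \citep{li17,eco}. Exact recovery is known for a planted model with enough Gaussian samples \citep{jeong}.

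These results leave a basic question open: how much is lost by the flipping rule itself? The rule looks much weaker than continuous descent. A real-valued method can move one weight uphill while other weights pay for it, whereas each Boolean flip must be profitable alone. This difference can indeed cost a loss of order $d$ (Remark~\ref{rem:trap}).

We prove that the difference disappears under slight noise, in the spirit of smoothed analysis \citep{st}. Theorem~\ref{thm:main} turns continuous descents into Boolean ones, for a general non-convex loss and for all initializations and curves at once. Theorems~\ref{thm:deep} and~\ref{thm:exact} give the consequences for global optimality.

The closest earlier work concerns monotone paths in random landscapes. Such paths to the optimum are well understood for independent values \citep{hm,bbs}, and are exponentially unlikely to cross the cube for many models with bounded local interactions \citep{hwang}. \citet{erba} found numerically that the least profitable improving flips approach the ground state energy of the Sherrington--Kirkpatrick model. \citet{abpw} bounded the length of all monotone paths of a smoothed quadratic by a polynomial. None of these works treats a general loss or compares Boolean with continuous descent.

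\section{Continuous Abstraction of Boolean descent}
Let $\theta$ be uniform on $[-1,1]^d$, and let $Q_0(x)=\sign(x-\theta)$ be the stochastic rounding of $x\in[-1,1]^d$. We identify a function $g$ on $\mathbf Q$ with its multilinear extension $g(x)=\E\, g(Q_0(x))$. Its Hessian has zero diagonal. Write $w^D$ for the vertex $w$ with the coordinates in $D$ flipped. The Boolean variation is
\[
\delta_i g(w)=g(w^i)-g(w)=-2w_i\,\partial_i g(w).
\]

A \emph{Boolean descent} is a sequence of single flips, each of which strictly lowers $g$. We write $u\leadsto v$ if one leads from $u$ to $v$. Every Boolean descent is a run of Algorithm~\ref{alg:bool}: give the chosen weight a large step size and the other weights step size zero.

\begin{algorithm}[h]
\caption{Boolean optimizer with exact signal and step sizes $\eta_t\in\mathbb R_+^d$}\label{alg:bool}
$m_{t+1}\gets\beta_t m_t+\eta_t\odot\nabla g(w_t)$\;
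flip every weight with $w_{t,i}\,m_{t+1,i}>1$, and reset its accumulator\;
\end{algorithm}

The continuous counterpart is a \emph{$\kappa$-descent curve}. This is a map $x:[0,1]\to[-1,1]^d$ such that, for $t<t'$,
\[
\|x(t')-x(t)\|_\infty\le (t'-t)/\kappa,\qquad g(x(t'))\le g(x(t))-\kappa d\,(t'-t).
\]
The curve need not follow the gradient, and many of its coordinates may move uphill.

Rounding such a curve gives a virtual sequence of vertices. Its loss decreases over blocks of flips, but not at each flip. For a list $D=(i_1,\dots,i_k)$ of distinct coordinates and $j\notin D$, define the \emph{profile} $a(v,D)\in\mathbb R^k$ and its response to $j$ by
\[
a(v,D)_l=\delta_{i_l}g\big(v^{\{i_1,\dots,i_{l-1}\}}\big),\qquad \Delta_j(v,D)=a(v^j,D)-a(v,D).
\]
Multilinearity gives
\begin{equation}\label{eq:Delta}
\Delta_j(v,D)_l=4v_{i_l}v_j\,\partial_{i_lj}g\big(v^{\{i_1,\dots,i_{l-1}\}}\big),\qquad
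\sum_l\Delta_j(v,D)_l=\delta_jg(v^D)-\delta_jg(v).
\end{equation}
We execute a block by Algorithm~\ref{alg:ef}. The helpers play the role of the residual in error feedback, and resemble the energy reservoir of \citet{creutz}. Undoing them can be downhill as well, because by \eqref{eq:Delta} flipping $D$ shifts their variations.

\begin{algorithm}[h]
\caption{Error feedback through helper weights}\label{alg:ef}
flip helpers of nearly zero variation until the profile of $D$ is negative\;
flip $D$\;
undo the helpers in reverse order\;
\end{algorithm}

\section{Non-convex analysis}
\subsection{Preliminaries}
Fix $L\ge1$ and $\sigma\in(0,1/2]$. The loss $g$ is random, and the following hold on an event $\mathcal E$ of probability $1-e^{-\Omega(d)}$, for all $x\in[-1,1]^d$. Unmarked norms are Euclidean or operator norms.

\begin{assumption}
Smoothness: $\|\nabla g(x)\|\le L\sqrt d$ and $\|\nabla^2g(x)\|\le L$.
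\end{assumption}
\begin{assumption}
Weak Higher-Order Interactions: $\|\nabla^2\partial_ig(x)\|\le L/\sqrt d$ for all $i$. Moreover $|\partial_{ij}g(x)-\partial_{ij}g(0)|\le H_{ij}$ for a symmetric matrix $H$ with zero diagonal and $\|H\|\le L$.
\end{assumption}
\begin{assumption}
Noisy Couplings: For each $Y\subset[d]$ with $|Y|\le\sigma d$, there are a random multilinear $g_Y$ and i.i.d.\ standard Gaussians $(\xi^Y_{ij})_{i\in Y,j\notin Y}$ independent of $g_Y$, possibly on an enlarged probability space, such that on $\mathcal E$
\[
\partial_ig(x)=\partial_ig_Y(x)+\frac{\sigma}{\sqrt d}\sum_{j\notin Y}\xi^Y_{ij}x_j\qquad(i\in Y).
\]
\end{assumption}

Lemma~\ref{lem:ex} checks these assumptions in three cases.

\begin{example}[Smoothed loss]\label{ex:smooth}
Let $f$ be any deterministic loss satisfying A.1 and A.2. Let $g=f+h$, where $h(w)=\frac\sigma{\sqrt d}\sum_{i<j}\xi_{ij}w_iw_j$ with i.i.d.\ standard Gaussian $\xi_{ij}$.
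\end{example}
\begin{example}[Deep network]\label{ex:deep}
Take a fixed depth $\Lambda\ge2$ and Boolean $m\times m$ matrices $W^1,\dots,W^\Lambda$, so that $d=\Lambda m^2$. For data $(z^0,y)$ of any distribution with $z^0\in[-1,1]^m$, set
\[
z^l=\phi(W^lz^{l-1}/m)\ \ (l<\Lambda),\qquad z^\Lambda=W^\Lambda z^{\Lambda-1}/m,\qquad f(w)=m\,\E\sum_{a=1}^m\ell(z^\Lambda_a,y_a).
\]
The functions $\phi$ and $\ell(\cdot,y)$ are $C^3$, with local bounds that are uniform in $y$. Let $g=f+h$ as above.
\end{example}
\begin{example}[Boolean layer with noisy inputs]\label{ex:layer}
Let $g(w)=\|Aw-y\|^2$ with $A=(X+\sigma_0Z)/\sqrt d\in\mathbb R^{n\times d}$. Here $n\asymp d$, the data $X,y$ are arbitrary with norms $O(\sqrt d)$, $Z$ has i.i.d.\ standard Gaussian entries, and $\sigma_0>0$ is fixed. No term is added to this loss.
\end{example}

We say \emph{overwhelming probability} (w.o.p.) for probability $1-O(d^{-q})$ for every $q$.

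\begin{theorem}\label{thm:main}
Assume A.1--A.3 and fix $\kappa,\epsilon>0$. With probability $1-e^{-\Omega(d)}$ over $g$, the following holds for every vertex $w_0$ and every $\kappa$-descent curve with $x(0)=w_0$. W.o.p.\ over $\theta$, there is a Boolean descent from $w_0$ with at most $d^{1.51}$ flips that
\begin{itemize}
\item passes, in order, within Hamming distance $\epsilon d$ of all the vertices $Q_0(x(t))$, $t\in[0,1]$;
\item ends within Hamming distance $\epsilon d$ of $Q_0(x(1))$, with loss at most $g(x(1))+\epsilon d$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:deep}
In Example~\ref{ex:deep}, let $\ell(\cdot,y)$ be convex and fix $\epsilon>0$. With probability $1-o(1)$ over $h$ and a uniform vertex $w_0$, some Boolean descent of $g$ leads from $w_0$ to a vertex $w$ with
\[
f(w)\le\min_{\mathbf Q}f+\epsilon d .
\]
\end{theorem}

\begin{theorem}\label{thm:exact}
Assume A.1--A.3 and let $g$ be quadratic. With probability $1-e^{-\Omega(d)}$ over $g$, the following holds. If $\|\nabla g(0)\|_\infty\le\log d$ and $w^*$ is a global minimizer of $g$ on $\mathbf Q$, then w.o.p.\ over a uniform vertex $w_0$ there is a Boolean descent from $w_0$ to $w^*$. Its length is between $d^{3/2}$ and $d^{1.51}$.
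\end{theorem}

In Example~\ref{ex:layer}, the condition on $\nabla g(0)$ holds with probability $1-o(1)$ if $\|X^\top y\|_\infty=O(\sqrt{d\log d})$.

\begin{remark}
Since $g$ is affine on the edges of the cube, a Boolean descent is itself a curve along which $g$ decreases. Theorem~\ref{thm:main} is the converse, for curves that descend at a steady rate.
\end{remark}

\begin{remark}\label{rem:trap}
A.3 cannot be dropped. Let $f(w)=-\sum_k(2w_{2k-1}w_{2k}+w_{2k-1}+w_{2k})$. From a typical vertex, the segment to the minimizer $(1,\dots,1)$ is a $\frac12$-descent curve. But a pair that starts at $(-1,-1)$ can never flip, so every Boolean descent ends at least $(1/2-o(1))d$ above the minimum.
\end{remark}

\begin{remark}
The theorems show that a good order of flips exists. That order is built from the curve or the target, so they do not give an efficient search for the optimum. They say nothing about a common constant step size. They are also asymptotic, and we have not optimized the exponents.
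\end{remark}

\begin{remark}
Theorem~\ref{thm:exact} with $g=h$ refutes Conjecture~1.7 of \citet{abpw}. That conjecture bounds every improving sequence for max-cut on the complete graph by $d(\varphi\log d)^{O(1)}$, for independent edge weights in $[-1,1]$ with density at most $\varphi$. To match its setting, condition each $\xi_{ij}$ on $|\xi_{ij}|\le3\sqrt{\log d}$ and rescale. This changes the law by $o(1)$ and gives $\varphi=O(\sqrt{\log d})$.
\end{remark}

From now on $d$ is large, and $c,C>0$ denote constants that depend only on the fixed parameters. Set
\[
K=\lceil d^{1/1000}\rceil,\qquad T=\lceil K^2\sqrt d\,\rceil,\qquad I=2\lceil d/\sqrt K\rceil .
\]
We use three standard facts.
\begin{itemize}
\item[(F1)] \citep[Theorem 2]{bblm} Let $Z$ be a function of independent variables. Let $Z^{(i)}$ be its value after resampling the $i$th one, and let $V=\sum_i\E'(Z-Z^{(i)})^2$, where $\E'$ averages over the resampling. Then $\|Z-\E Z\|_q\le4\sqrt q\,\|\sqrt V\|_q$ for $q\ge2$. In particular, a multilinear function of independent signs with gradient norm at most $B$ is within $B\log d$ of its mean w.o.p.
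\item[(F2)] (Paving; \citealp{mss}) For each $\eta>0$ there is $r(\eta)$ with the following property. The indices of any symmetric matrix $J$ with zero diagonal split into $r(\eta)$ classes $S$, each with $\|J_{SS}\|\le\eta\|J\|$.
\item[(F3)] (Cauchy--Schwarz) If at most $d$ numbers satisfy $\sum(\upsilon_j)_+\ge\kappa d$ and $\sum\upsilon_j^2\le Cd$, then at least $\kappa^2d/(4C)$ of them exceed $\kappa/2$.
\end{itemize}

\begin{lemma}\label{lem:ex}
Examples~\ref{ex:smooth}--\ref{ex:layer} satisfy A.1--A.3 for suitable constants $L,\sigma$.
\end{lemma}
\begin{proof}
Example~\ref{ex:smooth} only needs the usual bound on the norm of a Gaussian matrix.

In Example~\ref{ex:deep}, let $\tilde f$ be given by the same formula for real weights in $[-1,1]$. View a weight as an edge between two neurons. By the chain rule, a derivative of $\tilde f/m^2$ of order at most three is a bounded number of multiple sums over neuron indices. The summands are bounded, and each index carries a factor $1/m$. Differentiating in an edge pins two indices to its endpoints. So, if the edges $i_1,\dots,i_k$ touch $\nu$ neurons, and since a repeated edge pins at least three indices,
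\begin{equation}\label{eq:net}
|\partial_{i_1\cdots i_k}\tilde f|\le Cm^{2-\nu},\qquad|\partial_{ii}\tilde f|\le C/m .
\end{equation}
Derivatives of the multilinear $f$ in distinct coordinates are averages of those of $\tilde f$, so they obey the first bound. A further edge adds $0$, $1$ or $2$ neurons, in $O(1)$, $O(m)$ or $O(m^2)$ ways. Hence $|\partial_if|\le C$, the entrywise bound on $\nabla^2f$ has row sums at most $C$, and that on $\nabla^2\partial_if$ has row sums at most $C/m$. This gives A.1 and A.2.

In Example~\ref{ex:layer}, A.1 follows from $\|A\|\le C$, and A.2 is trivial. For a fixed unit vector $e$ we have $\mathbb P(\|Ae\|\le2\varrho)\le(C\varrho)^n$. The unit vectors with at most $n/2$ nonzero entries have a $(\varrho/C)$-net of size $2^d(C/\varrho)^{n/2}$. So, for a small constant $\varrho$, with probability $1-e^{-cd}$ all column submatrices with $|Y|\le n/2$ satisfy $A_Y^\top A_Y\succeq\varrho^2\mathrm{Id}$. Now
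\[
\partial_ig(x)=-2\langle A_i,y\rangle+2\sum_{j\ne i}\langle A_i,A_j\rangle x_j .
\]
Given such an $A_Y$, the vectors $2A_Y^\top A_j$, $j\notin Y$, are independent Gaussians with covariance at least $(4\sigma_0^2\varrho^2/d)\,\mathrm{Id}$. For small $\sigma$, each is the sum of an $\mathcal N(0,(\sigma^2/d)\mathrm{Id})$ vector and an independent remainder. This is A.3.
\end{proof}

We add to $\mathcal E$ the event that $\|\xi^Y\|\le C\sqrt d$ for all $Y$. Then the rows of $\nabla g_Y$ and $\nabla^2g_Y$ indexed by $Y$ satisfy A.1 with a constant $C$. To bound the probability of an event within $\mathcal E$ that involves only $(\partial_ig)_{i\in Y}$, we may therefore condition on such a $g_Y$ and use the randomness of $\xi^Y$.

At a vertex $u$, put $M_{ij}=4\sqrt d\,u_iu_j\partial_{ij}g(u)$ and $M_{Dj}=(M_{ij})_{i\in D}$. A set $E\subset[d]\setminus R$ with $1\le|E|\le3$ is \emph{poor} for $(u,R)$ if, for some $y\in[-1,1]^E$, fewer than $2d^{0.9}$ coordinates $j\in R$ satisfy $\|M_{Ej}-y\|_\infty\le K^{-9}$.

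\begin{lemma}\label{lem:static}
Fix $\beta>0$. There is $c_1>0$ such that, with probability $1-e^{-cd}$, every vertex $u$ has the following properties.
\begin{enumerate}
\item[(i)] At most $\beta d$ coordinates satisfy $|\partial_ig(u)|\le c_1$.
\item[(ii)] For $|D|\le K$ and every unit $e\in\mathbb R^D$, at most $\beta d$ coordinates $j\notin D$ satisfy $|\langle M_{Dj},e\rangle|\le c_1$.
\item[(iii)] For $|R|\ge\beta d$, there is no family of $\lceil d^{0.1}\rceil$ disjoint sets that are poor for $(u,R)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $\beta\le\sigma/2$.

(i) Let $|Y|=\lceil\beta d\rceil$. Given $g_Y$, the $\partial_ig(u)$, $i\in Y$, are independent Gaussians of variance at least $\sigma^2/2$. All are at most $c_1$ in size with probability at most $(Cc_1)^{\beta d}$. For small $c_1$ this beats the $4^d$ choices of $(u,Y)$.

(ii) Take $Y=D$. The $\langle M_{Dj},e\rangle$ are conditionally independent Gaussians of variance $16\sigma^2$. Argue as in (i) with $2c_1$, for all $D$ and all $e$ in a $1/d$-net, which adds $e^{o(d)}$ choices. Since $\|M_{Dj}\|\le4L\sqrt d$, the bound extends to all $e$.

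(iii) Let $Y$ be the union of a candidate family. The $M_{ij}$, $i\in Y$, $j\in R$, are conditionally independent Gaussians of variance $16\sigma^2$. For each $i$ their squared means sum to at most $Cd$. So, for each $E$ in the family, half of the vectors $M_{Ej}$ have bounded mean. Cover $[-1,1]^E$ by a grid of cubes of side $K^{-9}$. Each cube receives at least $cdK^{-27}$ of these vectors in expectation. By Chernoff's bound, $E$ is poor with probability at most $e^{-d^{0.97}}$. The whole family is poor with probability at most $e^{-d^{1.07}}$, and there are $e^{O(d)}$ choices of $u$, $R$ and the family.
\end{proof}

The next lemma lets a descent enter or leave a face of linear dimension.

\begin{lemma}\label{lem:face}
Assume A.1 and A.2, fix $\kappa>0$, and let $s>0$ be small in terms of $\kappa$ and $L$. If $\sum_i(\delta_ig(v))_+\ge\kappa d$, there is a set $S$ of size $\lceil sd\rceil$ such that $v^B\leadsto v$ in $|B|$ flips for all $B\subset S$. If $\sum_i(\delta_ig(v))_-\ge\kappa d$, the same holds with $v\leadsto v^B$.
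\end{lemma}
\begin{proof}
By (F3), at least $cd$ coordinates have $\delta_ig(v)\ge\kappa/2$. Apply (F2) to $\nabla^2g(0)$ and to $H$, and intersect the partitions. This gives a set $S$ of such coordinates with $\|\nabla^2g(x)_{SS}\|\le\kappa/16$ for all $x$. For $\emptyset\ne B\subset S$,
\[
\sum_{i\in B}\delta_ig(v^B)=\langle\nabla g(v^B),v-v^B\rangle\le-\sum_{i\in B}\delta_ig(v)+\frac\kappa4|B|<0 .
\]
So some flip in $B$ is downhill, and we induct on $|B|$. For the second claim, apply the first to $-g$.
\end{proof}

Call $(u,D)$ \emph{admissible} if $|D|\le K$, $\|a(u,D)\|_\infty\le K$ and $g(u^D)\le g(u)-1$. The following statement is the core of the analysis.

\begin{proposition}\label{prop:ef}
Assume A.1--A.3 and fix $s>0$. With probability $1-e^{-cd}$, the following holds for every $S$ with $|S|\ge sd$, every choice of $u$ outside $S$, and every list $D$ disjoint from $S$. W.o.p.\ over uniform signs $u_S$, if $(u,D)$ is admissible then $u\leadsto u^D$, with between $T$ and $5K^8\sqrt d$ flips.
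\end{proposition}

\subsection{Proof of Proposition~\ref{prop:ef}}
By conditioning on surplus signs, we may assume $s\le\sigma$ and $|S|=4r$ with $r=\lfloor sd/4\rfloor$. We may also assume $|D|\le K$. Split $S$ into four pools $R_0,\dots,R_3$ of size $r$. Put $R=R_1\cup R_2\cup R_3$ and $Y=R\cup D$.

We shall flip only coordinates of $Y$. On the corresponding face through $u$, A.3 gives, up to an additive constant,
\begin{equation}\label{eq:split}
g(w)=g_0(w)+\sum_{j\in R}\zeta_jw_j,\qquad\zeta=\frac{\sigma}{\sqrt d}\,\Xi\,u_{R_0}.
\end{equation}
Here $\Xi$ is the $R\times R_0$ block of $\xi^Y$, and $g_0$ is independent of $\Xi$.

The second and third derivatives of $g$ within $Y$ are those of $g_0$. So the bounds on them in A.1 and A.2, and Lemma~\ref{lem:static}(ii)--(iii) within $Y$ for $\beta=s/10$, are properties of $g_0$. Fix a $g_0$ with these properties and with $\|(\nabla g_0)_Y\|\le C\sqrt d$.

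Call $u$ \emph{balanced} if $|\sum_{j\in R_1}M_{ij}|\le d^{0.9}$ for all $i\in D$. On $\mathcal E$ this holds w.o.p.\ by (F1), because $\sum_{j\in R_1}u_j\partial_{ij}g(u)$ is multilinear, has mean zero, and has gradient norm at most $2L$. Neither balance nor admissibility depends on $\zeta$.

\begin{lemma}\label{lem:ladder}
Let $u$ be balanced and $(u,D)$ admissible. In \eqref{eq:split}, replace $\zeta$ by an $\mathcal N(\mu,\nu^2\mathrm{Id})$ vector with $c\le\nu\le1$ and $\|\mu\|^2\le Cd^{2/3}$. With probability at least $1-e^{-d^{0.38}}$, the face contains a descent from $u$ to $u^D$ of the stated length.
\end{lemma}
\begin{proof}
\emph{Available helpers.} Let $e\in\mathbb R^D$ be a unit vector and $\upsilon_j=\langle M_{Dj},e\rangle$. Summing over $R_1$, Lemma~\ref{lem:static}(ii), balance and A.1 give
\[
\sum|\upsilon_j|\ge c_1r/2,\qquad\Big|\sum\upsilon_j\Big|=o(d),\qquad\sum\upsilon_j^2\le Cd,\qquad\sum\|M_{Dj}\|^2\le CKd .
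\]
By (F3) there is $c_2>0$, independent of $e$, such that
\begin{equation}\label{eq:push}
\#\{j\in R_1:\ \langle M_{Dj},e\rangle\ge2c_2,\ \|M_{Dj}\|\le K/2\}\ge c_2d .
\end{equation}
Call $j\in R$ \emph{live} if $|\partial_jg_0(u)|\le C_1$. Choose the constant $C_1$ so that at most $\min(c_2d,r)/2$ coordinates are not live. Let $R_3'$ be the live part of $R_3$. Let $X$ be the union of a maximal disjoint family of subsets of $R_1\cup R_2$ that are poor for $(u,R_3')$. Then $|X|\le3d^{0.1}$, and no subset of $(R_1\cup R_2)\setminus X$ is poor.

Let $v$ be a vertex of the face within Hamming distance $2T$ of $u$; all vertices below are of this kind. Let $E=(i_1,\dots,i_k)$ be a possibly empty list in $Y$ with $k\le K$. A live $j\notin X\cup E$ is \emph{usable} at $(v,E)$ if
\[
v_j=u_j,\qquad|\partial_jg_0(v)-\partial_jg_0(u)|\le1,\qquad\big|\sqrt d\,\Delta_j(v,E)_l-v_{i_l}u_{i_l}M_{i_lj}\big|\le K^{-9}\ \text{ for all }l .
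\]
By A.1, A.2 and \eqref{eq:Delta}, the squares of each of these differences sum to at most $CT$ over the $j$ with $v_j=u_j$. So all but $CTK^{19}\le d^{0.6}$ live coordinates are usable.

\emph{Searches.} A \emph{request} consists of a vertex $v$, at least $N\ge d^{0.9}$ usable candidates in one pool, and an interval in $[-1,1]$ of length at least $\lambda$. A \emph{search} handles at most $n$ successive requests in the same pool. For each request, it inspects candidates that it has not inspected before, until it finds $j$ with $\delta_jg(v)$ in the interval. A request may depend on the inspected $\zeta_j$ and on $\zeta$ outside the pool.

We have $\delta_jg(v)=-2v_j(\partial_jg_0(v)+\zeta_j)$. So inspecting a $j$ with $|\mu_j|\le1$ succeeds with conditional probability at least $c\lambda$. Only $Cd^{2/3}$ coordinates have $|\mu_j|>1$. A search that fails has therefore made $N/2$ such inspections with fewer than $n$ successes. By Chernoff's bound,
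\begin{equation}\label{eq:search}
N\lambda\ge Kn\quad\Longrightarrow\quad\mathbb P(\text{the search fails})\le e^{-cN\lambda}.
\end{equation}

\emph{Step 1: making the profile negative.} Let $\omega=K^5/\sqrt d$ and $a=a(u,D)$. Let $b$ be the constant vector with $\sum b_l=\sum a_l+\frac12$, so that $b_l\le-1/(2K)$. Put $b^t=a+\frac tT(b-a)$. Starting from $v_0=u$, we build $v_1,\dots,v_T$ by feeding back the error
\[
e_t=\sqrt d\,\big(b^t-a(v_t,D)\big).
\]
By \eqref{eq:push}, at least $c_2d/4$ usable $j\in R_1$ satisfy
\[
\langle\sqrt d\,\Delta_j(v_t,D),e_t\rangle\ge c_2\|e_t\|,\qquad\sqrt d\,\|\Delta_j(v_t,D)\|\le K .
\]
We request one of them with $|g(v_t^j)-g(u)+\frac{t+1}{4T}|\le\omega$, and set $v_{t+1}=v_t^j$. This is one search, with $n=T$ and $N\lambda\ge cK^5\sqrt d$.

We have $\|e_t-\sqrt d\,\Delta_j\|^2\le\|e_t\|^2-2c_2\|e_t\|+K^2$ and $\sqrt d\,\|b^{t+1}-b^t\|\le3/\sqrt K$. So $\|e_{t+1}\|\le\|e_t\|$ whenever $\|e_t\|\ge K^2/c_2$, and $\|e_{t+1}\|\le\|e_t\|+K+1$ always. Hence $\|e_t\|\le CK^2$, and $\|a(v_t,D)-b^t\|_1\le\omega$ for all $t$.

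In particular $a(v_T,D)$ is negative, so $v_T\leadsto v_T^D$. Also $|g(v_t^D)-g(u^D)-\frac t{4T}|\le2\omega$. Thus each of the two paths $y_t=v_t$ and $y_t=v_{T-t}^D$ satisfies
\[
\Big|g(y_t)-g(y_0)+\frac t{4T}\Big|\le4\omega .
\]
It remains to prove $y_0\leadsto y_T$ for both.

\emph{Step 2: correcting the levels.} Put $\gamma=(g(y_0)-g(y_T))/T$, which lies in $[\frac1{5T},\frac1{3T}]$. For each $0<t<T$, a separate search finds a usable $j_t\in R_2$ with
\[
|g(y_t^{j_t})-g(y_0)+t\gamma|\le\gamma/4 .
\]
Here $n=1$ and $N\lambda\ge cd/T$, and the request depends only on $\zeta_{R_1}$. Set $\hat y_t=y_t^{j_t}$, with $\hat y_0=y_0$ and $\hat y_T=y_T$. Then
\[
\Gamma_t:=g(\hat y_t)-g(\hat y_{t+1})\in\Big[\frac1{10T},\frac1{2T}\Big].
\]
If $j_t=j_{t+1}$, the move from $\hat y_t$ to $\hat y_{t+1}$ is one downhill flip. Otherwise, going from $\hat y_t$ through $y_t$ and $y_{t+1}$ to $\hat y_{t+1}$ flips a list $E\subset(R_1\cup R_2)\setminus X$ of two or three coordinates. Its profile $a'$ satisfies $\|a'\|_\infty\le9\omega$.

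\emph{Step 3: removing the small barriers.} Let $b'$ be the constant vector with sum $-\Gamma_t/2$. Put $\Delta^*=(b'-a')/K^6$ and $\tau=K^{-9}/\sqrt d$. Then $\sqrt d\,\|\Delta^*\|_\infty\le1$, and $E$ is not poor. So at each vertex $v$, at least $d^{0.9}$ usable $j\in R_3$ satisfy $\|\Delta_j(v,E)-\Delta^*\|_\infty\le2\tau$.

Starting from $p_0=\hat y_t$, we request such a $j$ with $\delta_jg(p_k)\in(-\tau,0)$, and set $p_{k+1}=p_k^j$. We do this $n=K^6$ times. This is one search, with $N\lambda\ge d^{0.39}$, whose initial data do not depend on $\zeta_{R_3}$. By construction $g(p_{k+1})<g(p_k)$. By \eqref{eq:Delta},
\[
g(p_{k+1}^E)-g(p_k^E)\ge-\tau+\frac{\Gamma_t}{2K^6}-6\tau>0 .
\]
Every entry of $a(p_n,E)$ is at most $-\Gamma_t/6+2K^6\tau<0$. Therefore
\[
\hat y_t=p_0\leadsto p_n\leadsto p_n^E\leadsto p_0^E=\hat y_{t+1}.
\]

The whole descent has between $2T$ and $2T(2K^6+3)+K$ flips. We made at most $4T+1$ searches, so \eqref{eq:search} gives the stated probability.
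\end{proof}

The failure probability in Lemma~\ref{lem:ladder} is too large for a union bound over the cube. We amplify it with independent copies of $u_S$, using Gaussian conditioning as in \citet{bolt}.

Call $u_S$ \emph{bad} if $u$ is balanced and $(u,D)$ is admissible, but the descent of Lemma~\ref{lem:ladder} does not exist. Let $\pi$ be the fraction of bad $u_S$; it is a function of $\Xi$. Draw independent uniform $u_S^1,\dots,u_S^{n_0}$ with $n_0=\lceil d^{2/3}\rceil$, and reveal them in turn together with their vectors $\zeta^k$.

Let $\Pi_k$ be the projector onto the span of $u^1_{R_0},\dots,u^{k-1}_{R_0}$. The past determines $\Xi\Pi_k$. Given the past and $u^k$, the vector $\zeta^k$ is $\mathcal N(\mu,\nu^2\mathrm{Id})$ with
\[
\mu=\frac\sigma{\sqrt d}\,\Xi\Pi_ku^k_{R_0},\qquad\nu^2=\frac{\sigma^2}d\big(r-\|\Pi_ku^k_{R_0}\|^2\big).
\]
Comparison with a Gaussian vector gives $\E\exp(\|\Pi_ku^k_{R_0}\|^2/4)\le2^{n_0/2}$. So $\|\Pi_ku^k_{R_0}\|^2\le4n_0$ except with probability $e^{-n_0/2}$.

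Hence, as long as $\|\Xi\Pi_k\|\le C\sqrt d$, Lemma~\ref{lem:ladder} shows that $u_S^k$ is bad with conditional probability at most $p=2e^{-d^{0.38}}$. It follows that $\E[\pi^{n_0}\mathbf 1\{\|\Xi\|\le C\sqrt d\}]\le p^{n_0}$. Markov's inequality gives
\[
\mathbb P\big(\|\Xi\|\le C\sqrt d,\ \pi>\sqrt p\big)\le p^{n_0/2}\le e^{-d^{1.04}} .
\]
There are $e^{O(d)}$ choices of $S$, $D$ and $u$ outside $S$. A union bound proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
In the remaining proofs, constants that multiply a power of the small parameters $s$ and $\rho$ do not depend on them.

\begin{proof}
Letting $t\downarrow0$ in the definition of a descent curve gives $\sum_i(\delta_ig(w_0))_-\ge2\kappa^2d$. Take $s$ small in terms of $L,\kappa,\epsilon$, and work on the event of Proposition~\ref{prop:ef}. Lemma~\ref{lem:face} gives $S$ such that $w_0\leadsto w_0^B$ for all $B\subset S$.

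\emph{Freezing large derivatives.} For $F\supset S$, let $x^F$ be the curve equal to $0$ on $S$, to $w_0$ on $F\setminus S$, and to $x$ elsewhere. Put $F_0=S$ and $F_k=F_{k-1}\cup O_k$, where
\begin{align*}
O_1&=\{i:\ \sup\nolimits_t|\partial_ig(x^{F_0}(t))|>\log d\},\\
O_{k+1}&=\{i:\ \sup\nolimits_t|\partial_ig(x^{F_k}(t))-\partial_ig(x^{F_{k-1}}(t))|>\log d\}.
\end{align*}
Any Lipschitz curve $y$ satisfies $\sum_i\sup_ty_i(t)^2\le2\|y(0)\|^2+2\int_0^1\|\dot y\|^2$. With $y=\nabla g(x^{F_0})$ this gives $|O_1|\le Cd/\log^2d$.

By A.2, the difference that defines $O_{k+1}$ is at most
\[
\big|\big(\nabla^2g(0)(x^{F_k}(t)-x^{F_{k-1}}(t))\big)_i\big|+2(H\mathbf 1_{O_k})_i .
\]
The same inequality then gives $|O_{k+1}|\le C|O_k|/\log^2d$. So the process stops within $2\log d$ rounds, at a set $F$ with $|F|\le2sd$.

The curve $\tilde x=x^F$ satisfies $|\partial_ig(\tilde x(t))|\le2\log^2d$ for $i\notin F$. Both $\tilde x-x$ and its derivative have norm at most $C\sqrt{sd}$. By A.1, $g(\tilde x(t))$ decreases at rate at least $\kappa d/2$, and $g(\tilde x(1))\le g(x(1))+C\sqrt s\,d$.

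\emph{The virtual sequence.} Let $u_k=Q_0(\tilde x(k/I))$ for $0\le k\le I$. Then $w_0\leadsto u_0$. The signs on $S$ are uniform, constant in $k$, and independent of all other signs. Let $D$ list the coordinates where $u_k$ and $u_{k+1}$ differ; it is disjoint from $F$. We show that $(u_k,D)$ is admissible w.o.p.

By Chernoff's bound, w.o.p.\ at most $C\sqrt K$ coordinates satisfy $|\theta_i-x_i(k/I)|\le1/(\kappa I)$. So $|D|\le C\sqrt K$. By (F1), w.o.p.\ $|\partial_ig(u_k)|\le3\log^2d$ for all $i\notin F$. With A.1, this bounds the profile by $6\log^2d+C\sqrt{|D|}\le K$.

Finally, $Z=g(u_{k+1})-g(u_k)$ has mean at most $-\kappa d/(2I)\le-c\sqrt K$. Resampling $\theta_i$ changes $Z$ by at most
\[
2|\partial_ig(u_{k+1})-\partial_ig(u_k)|+2|\partial_ig(u_k)|\,(\mathbf 1_{i\in D}+\mathbf 1_{i\in D'}),
\]
where $D'$ is the resampled list. So in (F1),
\[
V\le C|D|+C(|D|+\E|D|)\max_{i\notin F}\partial_ig(u_k)^2 .
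\]
Thus $\|Z-\E Z\|_q=O(K^{1/4}\log^2d)$ for every fixed $q$, and $Z\le-1$ w.o.p.

Proposition~\ref{prop:ef} now gives $w_0\leadsto u_0\leadsto\dots\leadsto u_I$ w.o.p., with at most $d+5IK^8\sqrt d\le d^{1.51}$ flips. For $|t-k/I|\le1/I$, the vertices $u_k$ and $Q_0(x(t))$ differ in at most $|F|+C\sqrt K\le\epsilon d$ coordinates. By (F1), $g(u_I)\le g(\tilde x(1))+o(d)\le g(x(1))+\epsilon d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deep}}
We move the hidden layers while the last layer ignores them, and then use convexity. For real weights this idea is known from the study of spurious valleys \citep{vbb}.

\begin{proof}
Let $w^*$ minimize $f$ on $\mathbf Q$, and let $\mathcal L$ index the last layer. Fix a set $P$ of $\lceil\rho d\rceil$ other weights, with $\rho$ small. For $i\in P$ put $\zeta_i=d^{-1/2}\sum_{j\in\mathcal L}\xi_{ij}w_{0,j}$, where $\xi_{ji}=\xi_{ij}$. Let $v$ equal $w_0$ on $\mathcal L$, $-\sign\zeta_i$ on $P$, and $w^*$ elsewhere. Let $v^*$ be $v$ with its last layer replaced by that of $w^*$. We follow the segments $[w_0,v]$ and $[v,v^*]$, each in unit time. All estimates below hold with probability $1-o(1)$.

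The couplings that do not join $P$ to $\mathcal L$ are independent of the segments. Their contribution to the derivative of $h$ is affine in time and centered Gaussian with variance $O(d)$, so it is $o(d)$. The couplings between $P$ and $\mathcal L$ contribute $-\sigma\sum_{i\in P}(|\zeta_i|+\zeta_iw_{0,i})\le-c\rho d$ on the first segment. On the second they contribute at most $C\sqrt\rho\,d$.

By \eqref{eq:net}, $\partial_if(x)=\E\,\partial_i\tilde f(Q_0(x))+O(1/m)$. On the first segment the last layer is a random sign matrix, of norm at most $3\sqrt m$. The other matrices $W^l/m$ have norm at most $1$. Backpropagation then bounds the gradient of $\tilde f$ in the hidden weights by $C\sqrt m$. So the derivative of $f$ is $o(d)$, and $g$ decreases at rate at least $c\rho d/2$.

On the second segment, $\Phi(t)=\tilde f(v+t(v^*-v))$ is convex. Rounding the last layer changes each output by $O(m^{-1/2})$ in mean. So $f$ and its derivative are $\Phi+o(d)$ and $\Phi'+o(d)$. Also $\Phi(1)\le f(w^*)+C\rho d\le f(w^*)+\epsilon d/4$. While $\Phi(t)>f(w^*)+\epsilon d/2$, convexity gives $\Phi'(t)\le-\epsilon d/4$. For small $\rho$, the loss $g$ then decreases at rate at least $\epsilon d/8$.

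Stop at the first time when $\Phi(t)\le f(w^*)+\epsilon d/2$. After rescaling time, this is a $\kappa$-descent curve for a fixed $\kappa>0$. By (F1), the rounding of its endpoint has $f\le f(w^*)+\epsilon d/2+o(d)$. Since $|\delta_if|\le C$, Theorem~\ref{thm:main} with a small enough tolerance finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
To end exactly at $w^*$ we cannot freeze coordinates, so we build the virtual sequence backwards. Let $\|b\|_\infty\le C\log d$, and let $G$ be symmetric with zero diagonal and $\|G\|\le C$. For a set $B$ put
\[
\alpha(B)=\sum_{i\in B}b_i,\qquad q(B)=\sum_{i,j\in B}G_{ij},\qquad\psi(B)=\alpha(B)+\tfrac12q(B).
\]

\begin{lemma}\label{lem:thin}
Let $P$ and $B_0$ be disjoint. Put $\chi(B)=\sum_{i\in B,j\in P}G_{ij}$ and $\lambda_k=1-k/I$. There are sets $B_0\supset B_1\supset\cdots$, for $k\le I$ if $P=\emptyset$ and for $k\le I/2$ otherwise, with the following properties.
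\begin{enumerate}
\item[(a)] $|B_k\setminus B_{k+1}|\le2\sqrt K$. Adding these elements one by one to $P\cup B_{k+1}$ changes $\psi$ by at most $\sqrt K$ each time.
\item[(b)] Up to $o(\lambda_kd)$, the numbers $|B_k|$, $\alpha(B_k)$ and $\chi(B_k)$ are $\lambda_k$ times their initial values, and $q(B_k)$ is $\lambda_k^2q(B_0)$. In particular $B_I=\emptyset$ when $P=\emptyset$.
\item[(c)] $\psi(P\cup B_k)-\psi(P\cup B_{k+1})=\big(\alpha(B_0)+\chi(B_0)+\lambda_kq(B_0)+o(d)\big)/I$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $B_k$, delete each element independently with probability $p=1/(I-k)$, so that $1-p=\lambda_{k+1}/\lambda_k$. Let $D$ be the deleted set. We have $p|P\cup B_k|\le\sqrt K$: by induction from (b) if $P=\emptyset$, and because $p\le2/I$ otherwise.

In expectation, the size, $\alpha$ and $\chi$ are multiplied by $1-p$, and $q$ by $(1-p)^2$. The variance of $q$ is at most
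\[
4p\|G\mathbf 1_{B_k}\|^2+2p^2\sum_{i,j\in B_k}G_{ij}^2\le C\sqrt K .
\]
The other three variances are at most $C\sqrt K\log^2d$. Also $\E\sum_{i\in D}(G\mathbf 1_{P\cup B_k})_i^2\le C\sqrt K$. So some outcome has all four deviations, and all $|(G\mathbf 1_{P\cup B_k})_i|$ for $i\in D$, at most $\eta=CK^{1/4}\log d$. Take it as $B_{k+1}$.

Each increment in (a) is then at most $|b_i|+\eta+\|G\|\sqrt{|D|}\le\sqrt K$ in size. For $k<I$, the accumulated error in (b) is at most $\eta\lambda_k\sum_{l\le k}\lambda_l^{-1}\le C\eta\lambda_kI\log d=o(\lambda_kd)$. The step to $k=I$ has $p=1$ and empties the set. The left side of (c) equals $p(\alpha+\chi)(B_k)+(p-p^2/2)q(B_k)+O(\eta)$. Since $p\lambda_k=1/I$, (c) follows from (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $c_1$ from Lemma~\ref{lem:static}(i) with $\beta=1/10$. All $\delta_ig(w^*)$ are nonnegative, and $g(w^*)\le g(-w^*)$. Therefore
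\begin{equation}\label{eq:opt}
\langle\nabla g(w^*),w^*\rangle=-\tfrac12\sum_i\delta_ig(w^*)\le-0.9\,c_1d,\qquad\langle\nabla g(0),w^*\rangle\le0 .
\end{equation}
Choose $\rho$ small, and then $s$ small compared with $\rho^2$. Lemma~\ref{lem:face} gives $S$ such that every vertex equal to $w^*$ outside $S$ descends to $w^*$.

Let $\bar w_0$ and $\bar w^*$ be $w_0$ and $w^*$ with the coordinates in $S$ set to zero. Let $\Omega$ be the set where they differ. Put $b_i=-2w_{0,i}\partial_ig(\bar w_0)$ and $G_{ij}=4w_{0,i}w_{0,j}\partial_{ij}g$ for $i,j\notin S$. Then $\psi(B)=g(\bar w_0^B)-g(\bar w_0)$, and
\[
\alpha(\Omega)=\langle\nabla g(\bar w_0),\bar w^*-\bar w_0\rangle,\qquad(\alpha+q)(\Omega)=\langle\nabla g(\bar w^*),\bar w^*-\bar w_0\rangle .
\]
Over $w_0$, these have means $\langle\nabla g(0),\bar w^*\rangle$ and $\langle\nabla g(\bar w^*),\bar w^*\rangle$. By \eqref{eq:opt}, A.1 and (F1), w.o.p.
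\[
\alpha(\Omega)\le C\sqrt s\,d,\qquad(\alpha+q)(\Omega)\le-c_1d/2,\qquad|\Omega|\ge0.4\,d,\qquad\|b\|_\infty\le C\log d .
\]
Lemma~\ref{lem:static}(i) at $w_0$ gives $\sum_{i\in\Omega}|b_i|\ge0.6\,c_1d-C\sqrt s\,d$. Hence $\sum_{i\in\Omega}(b_i)_-\ge c_1d/4$. By (F3) there is a set $P\subset\Omega$ of size $\lceil\rho d\rceil$ with $\alpha(P)\le-c\rho d$.

Apply Lemma~\ref{lem:thin} to $P$ and $B_0=\Omega\setminus P$. For $\lambda\in[\frac12,1]$,
\[
\alpha(B_0)+\chi(B_0)+\lambda q(B_0)\le(1-\lambda)\alpha(\Omega)+\lambda(\alpha+q)(\Omega)+C\sqrt\rho\,d\le-c_1d/8 .
\]
By (b), the set $\Omega'=P\cup B_{I/2}$ satisfies
\begin{align*}
\alpha(\Omega')&=\tfrac12\alpha(\Omega)+\tfrac12\alpha(P)+o(d)\le-c\rho d/4,\\
(\alpha+q)(\Omega')&\le\tfrac14\alpha(\Omega)+\tfrac14(\alpha+q)(\Omega)+C\sqrt\rho\,d\le-c_1d/16 .
\end{align*}
So $\alpha(\Omega')+\lambda q(\Omega')\le-c\rho d/4$ for all $\lambda\in[0,1]$. Apply the lemma again, to $\emptyset$ and $\Omega'$.

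Read backwards, the two chains lead from $\emptyset$ to $\Omega$ in $3I/2$ blocks. By (c), each block lowers $\psi$ by at least $c'\sqrt K$, for a constant $c'>0$. The blocks depend only on the coordinates of $w_0$ outside $S$.

Now restore the uniform signs of $w_0$ on $S$. By (F1), w.o.p.\ this changes each profile entry by at most $C\log d$, and the total of each block by at most $CK^{1/4}\log d$. So every block is admissible. Proposition~\ref{prop:ef} gives a descent from $w_0$ to $w_0^\Omega$, which equals $w^*$ outside $S$ and therefore descends to $w^*$. The number of flips is between $IT\ge d^{3/2}$ and $10IK^8\sqrt d+d\le d^{1.51}$.
\end{proof}

\section{Conclusion}
Under slight noise in the couplings, restricting the weights to $\pm1$ and allowing only profitable flips costs $o(d)$ relative to any steady continuous descent, from any initialization. For deep mean-field networks the rule can approach the global minimum, and for quadratic losses it can attain it. A gap of order $d$ in these settings must therefore come from the order in which the flips are made. Two questions remain open: whether a simple accumulator rule finds a nearly optimal order, and whether Theorem~\ref{thm:main} extends to threshold activations.

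\begin{thebibliography}{99}
\bibitem[Angel et al.(2017)]{abpw} O.~Angel, S.~Bubeck, Y.~Peres, F.~Wei. Local max-cut in smoothed polynomial time. \emph{STOC}, 2017.
\bibitem[Berestycki et al.(2014)]{bbs} J.~Berestycki, \'E.~Brunet, Z.~Shi. Accessibility percolation with backsteps. arXiv:1401.6894, 2014.
\bibitem[Bolthausen(2014)]{bolt} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325, 2014.
\bibitem[Boucheron et al.(2005)]{bblm} S.~Boucheron, O.~Bousquet, G.~Lugosi, P.~Massart. Moment inequalities for functions of independent random variables. \emph{Ann. Probab.} 33, 2005.
\bibitem[Creutz(1983)]{creutz} M.~Creutz. Microcanonical Monte Carlo simulation. \emph{Phys. Rev. Lett.} 50, 1983.
\bibitem[Erba et al.(2024)]{erba} V.~Erba, F.~Behrens, F.~Krzakala, L.~Zdeborov\'a. Quenches in the Sherrington--Kirkpatrick model. arXiv:2405.04267, 2024.
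\bibitem[Hegarty and Martinsson(2014)]{hm} P.~Hegarty, A.~Martinsson. On the existence of accessible paths in various models of fitness landscapes. \emph{Ann. Appl. Probab.} 24, 2014.
\bibitem[Helwegen et al.(2019)]{bop} K.~Helwegen, J.~Widdicombe, L.~Geiger, Z.~Liu, K.-T.~Cheng, R.~Nusselder. Latent weights do not exist: rethinking binarized neural network optimization. \emph{NeurIPS}, 2019.
\bibitem[Hwang et al.(2018)]{hwang} S.~Hwang, B.~Schmiegelt, L.~Ferretti, J.~Krug. Universality classes of interaction structures for NK fitness landscapes. \emph{J. Stat. Phys.} 172, 2018.
\bibitem[Jeong et al.(2025)]{jeong} H.~Jeong, J.~Xin, P.~Yin. Beyond discreteness: sample complexity analysis of straight-through estimator for 1-bit quantization. arXiv:2505.18113, 2025.
\bibitem[Karimireddy et al.(2019)]{ef} S.~P.~Karimireddy, Q.~Rebjock, S.~Stich, M.~Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. \emph{ICML}, 2019.
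\bibitem[Leconte(2024)]{leconte} L.~Leconte. Boolean Logic as an error feedback mechanism. arXiv preprint, January 2024.
\bibitem[Li et al.(2017)]{li17} H.~Li, S.~De, Z.~Xu, C.~Studer, H.~Samet, T.~Goldstein. Training quantized nets: a deeper understanding. \emph{NeurIPS}, 2017.
\bibitem[Marcus et al.(2015)]{mss} A.~Marcus, D.~Spielman, N.~Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.} 182, 2015.
\bibitem[Nguyen(2023)]{nguyen23} V.~M.~Nguyen. Boolean variation and Boolean logic backpropagation. arXiv preprint, 2023.
\bibitem[Nguyen et al.(2024)]{bold} V.~M.~Nguyen, C.~Ocampo, A.~Askri, L.~Leconte, B.-H.~Tran. BOLD: Boolean logic deep learning. \emph{NeurIPS}, 2024.
\bibitem[Nikdan et al.(2026)]{eco} M.~Nikdan, A.~Zandieh, D.~Alistarh, V.~Mirrokni. ECO: quantized training without full-precision master weights. arXiv:2601.22101, 2026.
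\bibitem[Spielman and Teng(2004)]{st} D.~Spielman, S.-H.~Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51, 2004.
\bibitem[Venturi et al.(2019)]{vbb} L.~Venturi, A.~Bandeira, J.~Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{J. Mach. Learn. Res.} 20, 2019.
\end{thebibliography}
\end{document}
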